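# Drift estimation beyond the ergodic rate for a reversible diffusion with additive drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary diffusion in dimension $d\ge2$ is observed at times $0,\Delta,\dots,n\Delta$, with $n\Delta^2\le1$. Its drift, diffusion matrix and invariant density are unknown. We assume that the process is reversible and that, on a cube, the drift is a sum of $\alpha$-smooth functions of one variable, with $\alpha\ge3$. We show that, generically in this model, the diffusion matrix determines the drift, although every smooth additive drift remains possible. We build an estimator from the squared increments alone. Its squared $H^1$ risk is of order
$$n^{-2(\alpha-1)/(2\alpha+3)}+e^{-cn\Delta}$$
in every dimension. Thus the accuracy is governed by the number of observations, and the time horizon $n\Delta$ only governs the probability of an exceptional event. Under a weaker, explicit condition on the diffusion matrix, a parametric term $1/(n\Delta)$ must be added. Lower bounds show that both rates are optimal, up to the constant in the exponential.

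**Running title:** Reversible diffusions with additive drift

**Key words:** Additive model, Detailed balance, Drift, Minimax rate, Multidimensional diffusions, Quadratic variation.

## 1 Introduction

Let $(X_t)_{t\ge0}$ be a stationary solution in $\mathbb R^d$, $d\ge2$, of
$$dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t,\qquad A=\Sigma\Sigma^*. \tag{1}$$
We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ and wish to estimate $b$ on a cube $K$. We write $T=n\Delta$.

Rates for the drift are normally powers of $T$, and rates for the diffusion coefficient are powers of $n$. See Gobet (2002) for parametric models, and Hoffmann (1999) and Comte *et al.* (2007) for nonparametric scalar models. In dimension $d$, the squared risk for an $\alpha$-smooth drift is of order $T^{-2\alpha/(2\alpha+d)}$, with or without reversibility (Dalalyan and Reiß (2007), Nickl and Ray (2020), Giordano and Ray (2022)). For an additive drift $b(x)=\sum_jc_j(x_j)$, Schmisser (2013) obtains the one-dimensional rate $T^{-2\alpha/(2\alpha+1)}$, as Stone (1985) did in regression. Oga and Koike (2024) treat more general compositional structures.

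Schmisser also assumes reversibility, with a state-dependent diffusion matrix. This assumption gives her the invariant density, but her estimator does not use it. We ask what reversibility and additivity give *together*. They turn out to form an overdetermined system, and there are two main cases.

* If the direction of each column $Ae_j$ varies with the coordinates other than $x_j$, then $A$ determines $b$ up to finitely many parameters. The minimax squared $H^1$ risk is at most of order $\delta_n+1/T$, where
$$\delta_n=n^{-2(\alpha-1)/(2\alpha+3)}.$$
* Generically, no free parameter is left, and $1/T$ is replaced by $e^{-cT}$. In particular, on a *fixed* time interval the drift is estimated at a polynomial rate, outside an event of probability of order $e^{-cT}$.

For $\alpha\ge3$, $n\Delta^2\le1$ and $T\to\infty$, both bounds are of smaller order than $T^{-2\alpha/(2\alpha+1)}$, although the loss is stronger than the $L^2$ loss. The second is $o(1/T)$ as soon as $\alpha>7/2$.

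The closest statistical work is Hoffmann and Ray (2022). They study the generator $\operatorname{div}(f\nabla\cdot)$, whose invariant law is known and whose drift is by definition the gradient of the diffusivity. They estimate an $s$-smooth $f$ at the rate $n^{-2s/(2s+d)}$ when $T$ grows polynomially. In our model the invariant density is unknown, no formula for $b$ in terms of $A$ is postulated, and the exponent does not depend on $d$. In population genetics, reversibility is known to restrict a linear drift (Li *et al.* (1999)). Ronceray (2026) stresses that the drift and the diffusion matrix of an equilibrium system should be inferred consistently, and does so using an estimate of the invariant density.

Section 2 gives the assumptions and describes the drifts compatible with a given diffusion matrix. Section 3 deals with approximation spaces. The estimator, its risk and the lower bounds are in Section 4. Section 5 contains examples. Proofs are gathered in Section 6 and in the Appendix.

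## 2 Model and assumptions

### 2.1 Assumptions

We fix $\alpha\ge3$ and take $K=[0,1]^d$ and $\Sigma=A^{1/2}$. We use the following notation.

* $|\cdot|$ is the Euclidean norm of a vector or a matrix, $\|\cdot\|$ is the $L^2$ norm on $K$ or $[0,1]$, and $\|\cdot\|_p$ is the norm of $L^p(\mathbb P)$.
* $\mathscr C^s$ is the Hölder space, with its norm including the suprema of all derivatives of order at most $\lfloor s\rfloor$.
* $(\operatorname{div}A)_i=\sum_j\partial_ja_{ij}$ and $(\operatorname{curl}u)_{ij}=\partial_ju_i-\partial_iu_j$.
* $Ju=(u,\nabla u)$, so that $\|u\|_{H^1}=\|Ju\|$.

Let $\mathcal H$ be the Hilbert space of vector fields $u(x)=\sum_jc_j(x_j)$ on $K$, with $c_j\in H^1([0,1],\mathbb R^d)$. We choose $c_2,\dots,c_d$ with mean zero, so that $\|u\|_{H^1}^2=\sum_j\|c_j\|_{H^1}^2$.

**Assumption 1.** On $\mathbb R^d$, $A\ge L^{-1}I$, $\|A\|_{\mathscr C^{\alpha+1}}\le L$ and $|b(0)|+\|\nabla b\|_{\mathscr C^{\alpha-1}}\le L$.

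**Assumption 2.** $X_0$ has a positive, twice continuously differentiable density $\pi$, and $2\pi b=\operatorname{div}(\pi A)$.

**Assumption 3.** $\pi\ge1/L$ on $K$, and $\operatorname{Var}_\pi f\le L\int|\nabla f|^2\pi$ for all $f\in H^1(\pi)$.

**Assumption 4.** The restriction of $b$ to $K$ belongs to $\mathcal H$.

We denote by $\Theta(L)$ the set of pairs $(A,\pi)$ satisfying Assumptions 1–4. The constants $c,C>0$ may depend on $d,\alpha,L$, on the constant $\kappa$ of Theorem 1, and on the order of any moment considered.

We recall some standard consequences (Kent (1978), Bakry *et al.* (2014), Chapters 3 and 4). The process is stationary and reversible. Its semigroup $(P_t)$ has Dirichlet form $\frac12\int\nabla f\cdot A\nabla f\,\pi$ on $H^1(\pi)$, and
$$\|P_tf-\pi(f)\|_{L^2(\pi)}\le e^{-ct}\|f\|_{L^2(\pi)}. \tag{2}$$
The Poincaré inequality and $\pi(K)\ge1/L$ give $\|X_0\|_p\le C$ for all $p$. Since $\nabla\log\pi=A^{-1}(2b-\operatorname{div}A)$, the function $\log\pi$ is bounded in $\mathscr C^{\alpha+1}$ on every fixed cube, and
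$$\operatorname{curl}\big(A^{-1}(b-\tfrac12\operatorname{div}A)\big)=0. \tag{3}$$

### 2.2 Drifts compatible with a diffusion matrix

For $u\in\mathcal H$ and $\rho\in\{0,1\}$, set
$$\mathcal D_Au=\operatorname{curl}(A^{-1}u),\qquad \mathcal N(A)=\{u\in\mathcal H:\mathcal D_Au=0\},$$
$$\kappa_\rho(A)=\inf\big\{\|\mathcal D_Au\|^2+\rho\|u\|^2:\ u\in\mathcal H,\ \|u\|_{H^1}=1\big\}.$$
The maps $\kappa_\rho$ are continuous for the $\mathscr C^1(K)$ norm. By (3), if two models have the same diffusion matrix on $K$, their drifts differ there by an element of $\mathcal N(A)$.

**Definition.** The matrix $A$ is *coupled* if, for every $j$ and every $t\in[0,1]$, the direction of $A(x)e_j$ is not constant on the slice $\{x\in K:x_j=t\}$. It is *rigid* if it is coupled and $\mathcal N(A)=\{0\}$.

**Proposition 1.** *If $A$ is coupled, then $\mathcal N(A)$ is a finite-dimensional subspace of $\mathscr C^{\alpha+1}(K)$, and $\kappa_1(A)>0$. If $A$ is rigid, then $\kappa_0(A)>0$. Being coupled and being rigid are open conditions in $\mathscr C^1(K)$.*

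Rigidity is generic within the model, and it puts no restriction on the drift.

**Proposition 2.** *(i) Let $(A,\pi)\in\Theta(L)$. There are rigid matrices $A'$, arbitrarily close to $A$ in $\mathscr C^{\alpha+1}$, such that $(A',\pi)\in\Theta(2L)$ has the same drift as $(A,\pi)$.*

*(ii) Every additive field in $\mathscr C^\alpha(K)$ is the drift on $K$ of a model with rigid diffusion matrix, in $\Theta(L)$ for some $L$.*

## 3 Approximation spaces

Let $r=\lfloor\alpha\rfloor+1$ and $N=2^m$. Let $V_m$ be the space of functions on $[0,1]$ which are polynomial of degree at most $r$ on each dyadic interval of length $1/N$. Let $\mathcal S_m\subset\mathcal H$ be the space of fields for which the coordinates of each $c_j$ are continuous elements of $V_m$.

On each of these intervals $I$, we have $\sup_If^2\le CN\int_If^2$ for $f\in V_m$. Moreover $H^1([0,1])$ embeds in $L^\infty$. Hence an $H^1$-orthonormal basis $(u_a)$ of $\mathcal S_m$ satisfies
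$$\sum_a|Ju_a(x)|^2\le CN,\qquad \sum_a|u_a(x)|^2\le C. \tag{4}$$
Piecewise Lagrange interpolation gives $b_m\in\mathcal S_m$ such that
$$\sup_K|J(b_m-b)|\le CN^{-(\alpha-1)}. \tag{5}$$

The usual comparison of empirical and theoretical norms requires $N^2=O(T/\ln^2n)$ (Comte *et al.* (2007), Schmisser (2013)). We need $N\to\infty$ with $T$ fixed. For additive functions, no relation between $N$ and the horizon is necessary.

**Proposition 3.** *Let $w\in\mathscr C^1(K)$ and $1\le i,j\le d$. Let $\mathcal F_m$ be the set of functions $F(x)=\mathbb 1_K(x)w(x)f(x_i)\tilde f(x_j)$ with $f,\tilde f\in V_m$ and $\|f\|,\|\tilde f\|\le1$. Under Assumptions 1–3, if $\Delta\le1$ and $t=n_0\Delta\ge1$,*
$$\mathbb E\sup_{F\in\mathcal F_m}\Big|\frac1{n_0}\sum_{k=0}^{n_0-1}F(X_{k\Delta})-\int F\pi\Big|\le C\|w\|_{\mathscr C^1}\big(t^{-1/4}+N^2\sqrt\Delta\big).$$

## 4 Drift estimation

### 4.1 Notations

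**Assumption 5.** $n\Delta^2\le1$.

We do not assume that $T\to\infty$. Set
$$\ell=\lceil n^{-2/(2\alpha+3)}/\Delta\rceil,\qquad h=\sqrt{\ell\Delta},$$
and let $m\ge0$ be the smallest integer such that $N=2^m\ge1/h$. Then $1\le hn^{1/(2\alpha+3)}\le\sqrt2$, and
$$\delta_n\asymp h^{2\alpha-2}\asymp\frac1{nh^5},\qquad \Delta\le h^{\alpha+3/2},\qquad \frac1\ell\le h^{\alpha-1/2}. \tag{6}$$

For $\ell\le k\le n-\ell$, we estimate $A$ near $X_{k\Delta}$ twice: from the next $\ell$ increments, and from the previous $\ell$ increments read backwards. Writing $y^{\otimes2}=yy^*$, let $\hat A_k^\pm$ be the symmetric matrix polynomial $B$ of degree at most $r$ which minimizes
$$\sum_{i=0}^{\ell-1}\Big|\Delta^{-1}\big(X_{(k\pm(i+1))\Delta}-X_{(k\pm i)\Delta}\big)^{\otimes2}-B(X_{(k\pm i)\Delta})\Big|^2.$$
Let $\mathbf p(z)$ be the vector of monomials of degree at most $r$, and set
$$G_k^\pm=\frac1\ell\sum_{i=0}^{\ell-1}(\mathbf p\mathbf p^*)\Big(\frac{X_{(k\pm i)\Delta}-X_{k\Delta}}h\Big),\qquad \omega_k^\pm=(\det G_k^\pm)^{2d}.$$
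For $n$ large, $G_k^\pm$ is almost surely invertible, because the observations have a joint density. When it is singular, the residual $R_k^\pm$ below is set to zero.

For a symmetric matrix field $B$ and a vector field $u$, define
$$\mathcal R[B,u]=(\det B)^2\operatorname{curl}\big(B^{-1}(u-\tfrac12\operatorname{div}B)\big).$$
By Cramer's rule, this is a polynomial of degree at most $2d$ in $(B,\nabla B,\nabla^2B)$, so it is defined for singular $B$ as well. It is affine in $Ju$. The coefficient of $Ju$ depends only on $(B,\nabla B)$ and is affine in $\nabla B$. Equation (3) reads $\mathcal R[A,b]=0$. We introduce the residuals
$$R_k^\pm(u)=\omega_k^\pm\,\mathcal R[\hat A_k^\pm,u](X_{k\Delta})$$
and, for $\rho\in\{0,1\}$, the contrast
$$\gamma_\rho(u)=\frac1n\sum_{k=\ell}^{n-\ell}\mathbb 1_K(X_{k\Delta})\Big\{R_k^+(u)\cdot R_k^-(u)+\rho\,|Y_k-u(X_{k\Delta})|^2\Big\},\qquad Y_k=\frac{X_{(k+1)\Delta}-X_{k\Delta}}\Delta.$$
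The second term is the least squares contrast of Comte *et al.* (2007) and Schmisser (2013). It is absent when $\rho=0$. The estimator is
$$\hat b_\rho\in\arg\min\{\gamma_\rho(u):u\in\mathcal S_m,\ \|u\|_{H^1}\le R_0\},$$
where $R_0=R_0(d,L)$ is a constant larger than $1+\sup_{\Theta(L)}\|b\|_{H^1}$.

### 4.2 Risk of the estimator

Define the linear maps $\Lambda_k^\pm$ and $\Lambda(x)$, and the errors $\xi_k^\pm=R_k^\pm(b)$, by
$$R_k^\pm(u)=\Lambda_k^\pm J(u-b)(X_{k\Delta})+\xi_k^\pm,\qquad \Lambda(x)Ju(x)=(\det A(x))^2\,\mathcal D_Au(x).$$
By the Markov property and reversibility, the forward and backward quantities are independent and identically distributed given $X_{k\Delta}$.

**Proposition 4.** *Suppose that Assumptions 1–5 hold and that $n\ge C$. Conditionally on $X_{k\Delta}=x\in K$, for every $p$:*

*(a) $\|\omega_k^\pm\|_p\le C$, and $\bar\omega(x):=\mathbb E\,\omega_k^\pm\ge c$;*

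*(b) $\|\Lambda_k^\pm-\omega_k^\pm\Lambda(x)\|_p\le Ch^{1/4}$;*

*(c) $\|\xi_k^\pm\|_p\le C(h^{\alpha-1}+h^{-2}\ell^{-1/2})$;*

*(d) $\bar\xi(x):=\mathbb E\,\xi_k^\pm$ satisfies $|\bar\xi(x)|\le Ch^{\alpha-1}$.*

The main point is (d). The residual is nonlinear, and the design of the local regression depends on its noise. Each of these could produce a bias of order $h^{-2}/\ell$, which would be too large. A symmetry argument reduces it to $1/\ell$.

**Theorem 1.** *Suppose that Assumptions 1–5 hold and that $\kappa_\rho(A)\ge\kappa>0$. There is an event $\Omega_n$ such that*
$$\mathbb P(\Omega_n^c)\le C(e^{-cT}+\delta_n),\qquad \mathbb E\big(\|\hat b_\rho-b\|_{H^1}^2\mathbb 1_{\Omega_n}\big)\le C\Big(\delta_n+\frac\rho{1+T}\Big).$$
*Consequently,*
$$\mathbb E\|\hat b_\rho-b\|_{H^1}^2\le C\Big(n^{-2(\alpha-1)/(2\alpha+3)}+e^{-cT}+\frac\rho{1+T}\Big).$$

On $\mathcal H$, the $H^1$ norm dominates the supremum norm. The bound therefore also holds for the supremum, $L^2$ and empirical norms on $K$.

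**Remark 1.** For a fixed and large $T$, $\hat b_0$ converges to $b$ at a polynomial rate with high probability. This does not contradict Girsanov's theorem, because two rigid models with different drifts on $K$ have different diffusion matrices.

### 4.3 Optimality

Fix $(A_0,\pi_0)\in\Theta(L)$ and $\epsilon_0>0$. Let $\mathcal U$ be the set of $(A,\pi)\in\Theta(2L)$ such that
$$\|A-A_0\|_{\mathscr C^{\alpha+1}}+\|\log(\pi/\pi_0)\|_{\mathscr C^{\alpha+1}}\le\epsilon_0.$$
The local minimax risk is $\mathscr R=\inf_{\tilde b}\sup_{\mathcal U}\mathbb E\|\tilde b-b\|_{H^1}^2$, where the infimum runs over all estimators. In the next two statements, constants may also depend on $(A_0,\pi_0,\epsilon_0)$.

**Theorem 2.** *For all $n\ge1$ and $\Delta\le1$,*
$$\inf_{\tilde b}\sup_{\mathcal U}\mathbb P\big(\|\tilde b-b\|_{H^1}^2\ge c\delta_n\big)\ge c,\qquad \mathscr R\ge c\,(\delta_n+e^{-CT}).$$
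*If $A_0$ is coupled but not rigid, then also $\mathscr R\ge c/(1+T)$.*

Proposition 1, the continuity of $\kappa_\rho$ and the two theorems give the local minimax risk at every coupled model.

**Corollary 1.** *Let $A_0$ be coupled, let $\epsilon_0$ be small enough, and let $n\Delta^2\le1$.*

*(i) If $A_0$ is rigid, then $c(\delta_n+e^{-CT})\le\mathscr R\le C(\delta_n+e^{-cT})$. In particular, $\mathscr R\asymp\delta_n$ as soon as $T\ge C\ln n$.*

*(ii) Otherwise, $\mathscr R\asymp\delta_n+1/(1+T)$. For $\alpha\ge7/2$, this is the parametric rate $1/(1+T)$.*

## 5 Examples and comments

### 5.1 Examples

Here $K$ may be any cube, and the coefficients are specified only on $K$.

**Model 1: Constant diffusion matrix.** The matrix is not coupled. The space $\mathcal N(A)$ contains $f(x_j)Ae_j$ for every $f\in H^1$. A whole function is left free and must be learnt in the usual way. This is the situation of Models 1–3 of Schmisser (2013).

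**Model 2: Correlated geometric noise.** Let $d=2$, $K\subset(0,\infty)^2$ and $a_{ij}=s_{ij}x_ix_j$, with $(s_{ij})$ positive definite and $s_{12}\ne0$. This is the noise of Schmisser's Model 4. It is coupled, since $a_{ij}/a_{jj}=s_{ij}x_i/(s_{jj}x_j)$. A density $\pi$ which is constant on $K$ gives a linear drift, so the model is not empty.

Write $(x,y)$ for the coordinates, $(s^{ij})$ for the inverse of $(s_{ij})$, and $u=(f_1(x)+k_1(y),\,k_2(x)+f_2(y))$. The equation $\mathcal D_Au=0$ becomes
$$s^{11}y^2k_1'+s^{12}yk_1+s^{12}x(yf_2'-f_2)=s^{22}x^2k_2'+s^{12}xk_2+s^{12}y(xf_1'-f_1).$$
Applying $\partial_x\partial_y$ shows that $xf_1''(x)=yf_2''(y)$ is a constant. After moving additive constants into $k_1$ and $k_2$, we find
$$f_i(t)=\beta\,t\ln t+\beta_it,\qquad s^{ii}t^2k_i'(t)+s^{12}tk_i(t)=\beta',\qquad i=1,2.$$
Hence $\dim\mathcal N(A)=6$, and Corollary 1(ii) applies. The estimator does not need to know the form of $A$.

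**Model 3: Wright–Fisher noise.** Let $A=\operatorname{diag}(x)-xx^*$, with $K$ inside the open simplex. The matrix is coupled, since $a_{ij}/a_{jj}=-x_i/(1-x_j)$ for $i\neq j$. It is not rigid, since $A\nabla\ln x_j=e_j-x$ is additive. These fields are parent-independent mutation drifts (compare Li *et al.* (1999)).

By Proposition 2, arbitrarily small changes of the noise make each of these models rigid, without changing $b$ or $\pi$.

### 5.2 Comments

Our rates are sharp for the $H^1$ loss, that is, for estimating $b$ together with the derivatives $c_j'$. We do not determine the exact exponent for the $L^2$ loss, for which the proof of Theorem 2 only gives the lower bound $n^{-2\alpha/(2\alpha+3)}$. Matrices $v(x)A_0$ with $v$ scalar and $A_0$ constant are not coupled, and are not covered by Corollary 1. The tuning uses $\alpha$, and we have not studied adaptation or numerical performance.

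## 6 Proofs

### 6.1 Proof of Proposition 1

Let $g_i=A^{-1}e_i$ and $\theta_{ij}=\partial_jg_i-\partial_ig_j$. Then
$$(\mathcal D_Au)_{ij}=g_i\cdot c_j'(x_j)-g_j\cdot c_i'(x_i)+\theta_{ij}\cdot u. \tag{7}$$
Let $M_j(t)$ be the integral of $\sum_{i\ne j}g_ig_i^*$ over the slice $x_j=t$. A vector $y\neq0$ lies in its kernel if and only if $A^{-1}y$ is parallel to $e_j$ on the whole slice, that is, if $Ae_j$ is parallel to $y$ there. So $A$ is coupled exactly when all the $M_j(t)$ are positive definite. By continuity they are then uniformly so, and this is an open condition.

By (7), $\|\mathcal D_Au\|^2$ equals $2\sum_j\int_0^1c_j'\cdot M_jc_j'$ plus terms of two kinds.

* The terms $\int_K(g_i\cdot c_j')(g_j\cdot c_i')$, $i\ne j$, are given by integral operators with bounded kernels in $(x_i,x_j)$. They are compact.
* The terms containing $u$ itself are compact, because $\mathcal H$ embeds compactly in $L^2(K)$.

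Thus $\mathcal D_A^*\mathcal D_A$ is a compact perturbation of a positive invertible operator on $\mathcal H$. By the Fredholm alternative, $\mathcal N(A)$ is finite-dimensional, and for some $\kappa'>0$,
$$\|\mathcal D_Au\|^2\ge\kappa'\|u\|_{H^1}^2\quad\text{for all }u\perp\mathcal N(A). \tag{8}$$
This gives $\kappa_0>0$ in the rigid case. The same argument applies to the form $\|\mathcal D_Au\|^2+\|u\|^2$, whose kernel is trivial, and gives $\kappa_1>0$. Rigidity is open because $\kappa_0$ is continuous.

Finally, let $u\in\mathcal N(A)$. Multiply (7) by $g_i$, sum over $i\ne j$ and integrate over the slice $x_j=t$. We get
$$M_j(t)c_j'(t)=B_j(t)c_j(t)+f_j(t),$$
where $B_j$ and $f_j$ depend on $t$ only through $A$ and $\nabla A$. They are therefore of class $\mathscr C^\alpha$, and this differential equation gives $c_j\in\mathscr C^{\alpha+1}$. □

### 6.2 Proof of Proposition 2

If $S$ is symmetric and $\operatorname{div}S=0$, the pairs $(A,\pi)$ and $(A+S/\pi,\pi)$ have the same drift (this is also noted by Ronceray (2026)). We take $S$ from Airy's classical formula. For $i\ne j$ and $\psi\in C_c^\infty(\mathbb R^d)$, its nonzero entries are
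$$S_{ii}=\partial_j^2\psi,\qquad S_{ij}=S_{ji}=-\partial_i\partial_j\psi,\qquad S_{jj}=\partial_i^2\psi.$$

*Making $A$ coupled.* Fix $j$, an index $i\ne j$ and three distinct points $y_0,y_1,y_2\in(0,1)$. For $a=1,2$, choose a smooth $f_a$ whose derivative equals $1$ near $y_a$ and $0$ near the other two points. Let $\psi$ be $-x_j(\epsilon_1f_1+\epsilon_2f_2)(x_i)$ times a cutoff equal to $1$ near $K$, and set $\epsilon_a=0$ for $a=0$.

At the point $z_a(t)=te_j+y_ae_i$, the perturbation leaves $a_{jj}$ unchanged. It turns $a_{ij}/a_{jj}$ into
$$\frac{a_{ij}}{a_{jj}}(z_a(t))+\frac{\epsilon_a}{(\pi a_{jj})(z_a(t))}.$$
For each $t$, these three numbers are equal for exactly one pair $(\epsilon_1,\epsilon_2)$, which is a $\mathscr C^1$ function of $t$. A $\mathscr C^1$ curve has measure zero in the plane. So there are arbitrarily small perturbations for which the coupling condition holds for this $j$ and all $t$. The condition is open, so we can treat $j=1,\dots,d$ in turn.

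*Removing the kernel.* Let $A$ be coupled and let $u\in\mathcal N(A)$, $u\ne0$. Choose an interior point $x^0$ and an index $i$ with $(g_i\cdot u)(x^0)\ne0$. Let $Q\subset K$ be a cube of side $\tau$ centred at $x^0$.

Since $d\ge2$, every $v\in\mathcal H$ satisfies $\int_Q|Jv|^2\le C\tau\|v\|_{H^1}^2$. Suppose that $\mathcal D_Av$ vanishes outside $Q$. By (8), the component $v_1$ of $v$ orthogonal to $\mathcal N(A)$ satisfies $\kappa'\|v_1\|_{H^1}^2\le C\tau\|v_1\|_{H^1}^2$. For $\tau$ small this forces $v_1=0$. Hence $\mathcal N(A')\subset\mathcal N(A)$ whenever $A'=A$ outside $Q$.

Choose $j\ne i$ and $\psi$ supported in $Q$, equal to $\epsilon(x_j-x_j^0)^3/6$ near $x^0$. There $S=\epsilon(x_j-x_j^0)e_ie_i^*$, and $A'=A+S/\pi$ satisfies
$$(\mathcal D_{A'}u)_{ij}(x^0)=-\epsilon\,\frac{(A^{-1})_{ii}\,(g_i\cdot u)}{\pi}(x^0)\ne0.$$
For small $\epsilon\neq0$, the matrix $A'$ is coupled and $\dim\mathcal N(A')<\dim\mathcal N(A)$. Finitely many such steps prove (i).

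*Proof of (ii).* Write the given field as $u_i=\sum_jC_{ij}'(x_j)$ with $C_{ij}\in\mathscr C^{\alpha+1}$. On $K$, set
$$a_{ii}=\lambda+2C_{ii}(x_i),\qquad a_{ij}=2C_{ij}(x_j)+2C_{ji}(x_i)\quad(i\neq j).$$
Extend $A-\lambda I$ with compact support and take $\lambda$ large. Let $\pi$ be a smooth positive density, constant on $K$ and proportional to a Gaussian density outside a compact set. Assumptions 1–4 hold for some $L$, and $b=\frac12\operatorname{div}A=u$ on $K$. It remains to apply (i). □

### 6.3 Proof of Proposition 3

Let $\lambda_t$ be the largest of the suprema of the densities of the measures $t^{-1}\int_0^t\mathbb 1\{X_s^i\in\cdot\}\,ds$, $1\le i\le d$. With $N$ as in Section 4.1, let
$$\mu=\max_{i,I}\frac Nn\,\#\{k<n:X_{k\Delta}^i\in I\},$$
where $I$ runs over the dyadic intervals of length $1/N$. The following lemma is proved in the Appendix.

**Lemma 1.** *For $t\ge1$, $\|\lambda_t\|_p\le C$. Under Assumption 5, if $T\ge1$, then $\|\mu\|_p\le C$.*

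We may assume that $\|w\|_{\mathscr C^1}\le1$.

*Passage to continuous time.* For $y\in K$, let $\varrho(y)$ be the distance from $y$ to the faces of the dyadic grid of mesh $1/N$. Uniformly in $F\in\mathcal F_m$,
$$|F(y)-F(y')|\le CN^2|y-y'|+CN\,\mathbb 1\{|y-y'|\ge\varrho(y)\}.$$
For $s\le\Delta$,
$$\mathbb P\big(X_0\in K,\ |X_s-X_0|\ge\varrho(X_0)\big)\le C\int_K\min(1,\Delta/\varrho^2)\le CN\sqrt\Delta.$$
The pair $(X_0,X_s)$ is exchangeable and $F$ vanishes outside $K$, so $\mathbb E\sup_F|F(X_s)-F(X_0)|\le CN^2\sqrt\Delta$. It remains to study
$$\mathbb G(F)=\frac1t\int_0^t(\mathbb 1_KF)(X_s)\,ds-\int_KF\pi.$$
By (2),
$$\mathbb E|\mathbb G(F)|^2\le C\|F\|^2/t. \tag{9}$$

*Reduction to one scale.* The orthogonal complement $W_k$ of $V_k$ in $V_{k+1}$ has an orthonormal basis $(\psi_a)$ with $r+1$ functions supported in each dyadic interval of length $2^{-k}$ (Alpert (1993)). These functions have mean zero and are bounded by $C2^{k/2}$. Their primitives $\Psi_a$ are supported in the same intervals and bounded by $2^{-k/2}$. Let $(\phi_{a'})$ be the local Legendre basis of $V_{k+1}$. Consider either of the matrix functions
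$$\Phi(x)=\big(\Psi_a(x_i)\phi_{a'}(x_j)\big)_{a,a'}\quad(i\ne j),\qquad\text{or}\qquad \Phi(x)=\operatorname{diag}\big(2^{k/2}\Psi_a(x_i)\big).$$
We claim that
$$\mathbb E\,\|\mathbb G(w\,\partial_i\Phi)\|_{\rm op}\le Ct^{-1/4}2^{-k/4}. \tag{10}$$

This implies the proposition. If $i\ne j$, split $V_m\otimes V_m$ into $V_0\otimes V_0$ and the blocks $W_k\otimes V_{k+1}$ and $V_k\otimes W_k$, $k<m$. Use (9) for the first block. Use (10) for the others, exchanging $i$ and $j$ where needed, and sum over $k$.

If $i=j$, the product $f\tilde f$ is piecewise polynomial of degree at most $2r$, with $L^1$ norm at most $1$. Expand it in the basis built with $2r$ instead of $r$. Its coefficients at scale $k$ satisfy $\sum_a|\langle f\tilde f,\psi_a\rangle|\le C2^{k/2}$. So (9) and the diagonal case of (10) give the result.

*Proof of (10).* Write
$$w\,\partial_i\Phi=\pi^{-1}\partial_i(\pi w\Phi)-\tilde w\Phi,\qquad \tilde w=\pi^{-1}\partial_i(\pi w).$$
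The functions $\tilde w$ and $|\Phi|$ are bounded by $C$ on $K$. So (9) gives $\mathbb E\|\mathbb G(\tilde w\Phi)\|_{\rm op}\le Ct^{-1/2}$.

We also have $\|\mathbb G(\tilde w\Phi)\|_{\rm op}\le C(1+\lambda_t)2^{-k}$. For the first matrix, use the Cauchy–Schwarz inequality and $\|\sum_ay_a\Psi_a\|\le2^{-k}|y|$. For the second, use $2^{k/2}\int|\Psi_a|\le2^{-k}$. Taking the geometric mean of the two bounds, we get
$$\mathbb E\|\mathbb G(\tilde w\Phi)\|_{\rm op}\le Ct^{-1/4}2^{-k/2}.$$

For the other term we use the forward–backward decomposition of Lyons and Zheng (1988). For a smooth vector field $\Xi$ with compact support,
$$\int_0^t(\pi^{-1}\operatorname{div}\Xi)(X_s)\,ds=-M_t-\bar M_t,\qquad M_t=\int_0^t(\pi^{-1}\Sigma^{-1}\Xi)(X_s)\cdot dW_s,$$
where $\bar M_t$ is the same functional of the reversed path. Indeed, with $\varphi=\pi^{-1}A^{-1}\Xi$, the Itô integrals of $\varphi$ along the two paths add up to $-\int_0^t\operatorname{tr}(A\nabla\varphi)(X_s)\,ds$. Assumption 2 gives $\operatorname{tr}(A\nabla\varphi)+2b\cdot\varphi=\pi^{-1}\operatorname{div}\Xi$. By mollification and stationarity, the identity extends to bounded compactly supported fields with bounded distributional divergence.

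We apply it to $\Xi=\mathbb 1_K\pi w\Phi_{aa'}e_i$, which is allowed because $\Phi$ vanishes at $x_i=0$ and $x_i=1$. The resulting matrix martingale is $M_t=\int_0^t(\mathbb 1_K\Phi)(X_s)\,d\beta_s$, where $\beta$ is a scalar martingale with $d\langle\beta\rangle_s\le C\,ds$.

We bound it by a trace computation of the kind used for noncommutative martingales (Pisier and Xu (1997)). Replace $\Phi$ by $\begin{pmatrix}0&\Phi\\\Phi^*&0\end{pmatrix}$, so that all matrices are symmetric. Put $\Phi_s=(\mathbb 1_K\Phi)(X_s)$ and $U=\int_0^t\Phi_s^2\,ds$. Itô's formula, the inequality $\operatorname{tr}(M\Phi M\Phi)\le\operatorname{tr}(M^2\Phi^2)$ and the fact that $M^2$ is a matrix submartingale give
$$\mathbb E\operatorname{tr}M_t^4\le C\,\mathbb E\int_0^t\operatorname{tr}(M_s^2\Phi_s^2)\,ds\le C\,\mathbb E\operatorname{tr}(M_t^2U).$$
By the Cauchy–Schwarz inequality, $\mathbb E\operatorname{tr}M_t^4\le C\,\mathbb E|U|^2$.

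Only $O(2^k)$ entries of $\Phi^2$ are not identically zero. Each is bounded by $C$ times the indicator that one coordinate lies in an interval of length $2^{-k}$. Hence $|U|^2\le C2^k(t\lambda_t2^{-k})^2$, and $\mathbb E\|M_t\|_{\rm op}\le Ct^{1/2}2^{-k/4}$. The same holds for $\bar M_t$. Since $\int\operatorname{div}\Xi=0$, dividing by $t$ completes the proof of (10). □

### 6.4 Proof of Proposition 4

It is enough to treat the forward quantities. We drop the indices $k$ and $+$.

*Rescaling.* For $|\epsilon|\le1$, set
$$A_\epsilon(z)=A(x+\epsilon z),\qquad b_\epsilon(z)=\epsilon\,b(x+\epsilon z).$$
By (3), $\mathcal R[A_\epsilon,b_\epsilon]=0$. Let $Z=Z^\epsilon$ solve $dZ=b_\epsilon(Z)\,dt+A_\epsilon^{1/2}(Z)\,dW$ on $[0,1]$, with $Z_0=0$. Then $Z^h$ has the conditional law of $((X_{k\Delta+h^2t}-x)/h)_{t\le1}$. With $t_i=i/\ell$, put
$$\eta_i=\ell(Z_{t_{i+1}}-Z_{t_i})^{\otimes2}-A_\epsilon(Z_{t_i}),\qquad G=\frac1\ell\sum_{i<\ell}(\mathbf p\mathbf p^*)(Z_{t_i}),\qquad S=\frac1\ell\sum_{i<\ell}\mathbf p(Z_{t_i})\otimes\eta_i.$$
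The least squares polynomial fitted to the $\eta_i$ is $E_\epsilon(z)=\mathbf p(z)^*G^{-1}S$.

Write $W_t^0=t$. By Itô's formula, each entry of $\eta_i/\ell$ is a finite sum of integrals
$$I_i=\int_{t_i}^{t_{i+1}}U_s\int_{t_i}^sU'_{s'}\,dW_{s'}^a\,dW_s^{a'},\qquad a,a'\in\{0,\dots,d\}. \tag{11}$$
Here $U_s$ and $U_s'$ are polynomials in $\epsilon$ and in the values of $b,\Sigma,\nabla A,\nabla^2A$ at $x+\epsilon Z_s$. The inner integral is $O(\ell^{-1/2})$ in every $L^p$. Burkholder's inequality then gives
$$\|S\|_p\le C\ell^{-1/2}. \tag{12}$$

*Proof of (a)–(c).* Take $\epsilon=h$. Then $\hat A(x+hz)$ is the sum of the Taylor polynomial of degree $r$ of $A_h$ at $0$ and of $\mathbf p(z)^*G^{-1}(S+S')$. The term $S'$ comes from the Taylor remainders, and $\|S'\|_p\le Ch^{\alpha+1}$.

The weight $\omega=(\det G)^{2d}$ clears all denominators in $\mathcal R$. So
$$h^2\xi=\omega\,\mathcal R[A_h+\mathbf p^*G^{-1}(S+S'),\,b_h](0) \tag{13}$$
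is a polynomial in $G$ and $S+S'$, with bounded coefficients, which vanishes when $S+S'=0$. All moments of $G$ are bounded, so (12) gives (c).

The coefficient of $Ju$ in $\mathcal R$ involves only first derivatives and is affine in them. The same argument therefore bounds the left side of (b) by $Ch^{-1}(h^{\alpha+1}+\ell^{-1/2})$. By (6) and $\alpha\ge3$, this is at most $Ch^{1/4}$.

Let $\sigma=\Sigma(x)$. In every $L^p$,
$$G=\int_0^1(\mathbf p\mathbf p^*)(\sigma W_t)\,dt+O(h+\ell^{-1/2}).$$
The Wiener measure has full support, so this integral is invertible with positive probability. The moment of order $2d$ of its determinant is thus positive. It is continuous in $\sigma$, which ranges over a compact set of invertible matrices. This proves (a).

*Proof of (d).* Define the antisymmetric matrix
$$\Gamma(\epsilon)=\mathbb E\big(\omega\,\mathcal R[A_\epsilon+E_\epsilon,\,b_\epsilon](0)\big).$$
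By (13), $h^2\bar\xi(x)=\Gamma(h)+O(h^{\alpha+1})$. We shall prove that
$$\Gamma(-\epsilon)=\Gamma(\epsilon),\qquad \Gamma(0)=0,\qquad \ell\,\Gamma(\epsilon)=\Gamma_0+\epsilon\Gamma_1+O(\epsilon^2), \tag{14}$$
where $\Gamma_0,\Gamma_1$ do not depend on $\epsilon$ and the remainder is uniform in $\ell$, $x$ and the model. These give $|\Gamma(h)|\le Ch^2/\ell$. By (6) this is at most $Ch^{\alpha+1}$, which proves (d).

*Symmetries.* Let $O$ be a matrix with $O^2=I$. Set $B^O(z)=OB(Oz)O^*$ and $u^O(z)=Ou(Oz)$. The chain rule gives
$$\mathcal R[B^O,u^O](0)=O^*\,\mathcal R[B,u](0)\,O.$$
The process $OZ$ is the diffusion with coefficients $(A_\epsilon^O,b_\epsilon^O)$, and its fitted polynomial is $E_\epsilon^O$. Its weight is again $\omega$, because $O$ acts on polynomials as an involution, hence with determinant $\pm1$.

The choice $O=-I$ exchanges $\epsilon$ and $-\epsilon$, so $\Gamma$ is even. For $\epsilon=0$, the coefficients are invariant under $O=\sigma D\sigma^{-1}$ for every diagonal matrix of signs $D$. So $\sigma\Gamma(0)\sigma$ commutes with every such $D$. It is then both diagonal and antisymmetric, and $\Gamma(0)=0$.

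*Expansion.* Let $D_s$ now denote the Malliavin derivative, and consider the norms
$$[F]_p=\|F\|_p+\sup_s\|D_sF\|_p+\sup_{s,s'}\|D^2_{s,s'}F\|_p.$$
The coefficients of the equation for $Z^\epsilon$ have uniformly bounded first and second derivatives. Hence $[Z_t^\epsilon]_p\le C$ for all $p$ and $t\le1$ (Nualart (2006), Section 2.2).

Call a family *expandable* if $F^\epsilon=F_0+\epsilon F_1+\epsilon^2F_2^\epsilon$, with the three terms uniformly bounded in every norm $[\cdot]_p$. Products, averages, and time or Itô integrals over subintervals of $[0,1]$ preserve this property.

Let $f$ be an entry of $b,\Sigma,\nabla A$ or $\nabla^2A$. Its first two derivatives are bounded, since $\alpha\ge3$. The function $z\mapsto\epsilon^{-2}(f(x+\epsilon z)-f(x)-\epsilon\nabla f(x)\cdot z)$ and its first two derivatives are thus bounded by $C(1+|z|^2)$. Therefore, in the norms $[\cdot]_p$,
$$f(x+\epsilon Z_t)=f(x)+\epsilon\nabla f(x)\cdot Z_t+O(\epsilon^2).$$
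Inserting this in the equation for $Z$ gives $Z_t=\sigma W_t+O(\epsilon)$. So $f(x+\epsilon Z_t)$ is expandable. Inserting it once more, so is $Z_t$. Hence $G$, $U$ and $U'$ are expandable, and the expansions of $Z,U,U'$ have adapted terms.

The variable inside the expectation defining $\Gamma$ is a polynomial in $(\epsilon,G,S)$ with bounded coefficients. Each of its monomials contains an entry of $S$. There are two cases.

* *The monomial has degree at least two in $S$.* By (11), $S$ is a sum of trilinear expressions in $(\mathbf p(Z),U,U')$. Applying the proof of (12) to each term of their expansions shows that $\sqrt\ell\,S$ is expandable in the norms $\|\cdot\|_p$. So $\ell$ times the expectation of the monomial has the form required in (14).

* *The monomial has degree one in $S$.* It is a finite sum of expressions $\sum_{i<\ell}F_iI_i$, with $F_i$ expandable. Let $D^0$ be the identity. Two applications of the duality formula $\mathbb E(F\int U_s\,dW_s^a)=\int\mathbb E(U_sD_s^aF)\,ds$ give
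$$\mathbb E(F_iI_i)=\int_{t_i}^{t_{i+1}}\!\!\int_{t_i}^s\mathbb E\big(U'_{s'}\,D_{s'}^a(U_sD_s^{a'}F_i)\big)\,ds'\,ds.$$
The integrand is affine in $\epsilon$ up to a uniform $O(\epsilon^2)$. The $\ell$ triangles have total area $1/(2\ell)$, so we obtain the required form again.

This proves (14). □

### 6.5 Proof of Theorem 1

The loss is bounded by $4R_0^2$. We may therefore assume that $n$ and $T$ exceed suitable constants, taking $\Omega_n=\emptyset$ otherwise. We write $\mathbb 1_k=\mathbb 1_K(X_{k\Delta})$. In a term with index $k$, functions are evaluated at $X_{k\Delta}$. We have $\gamma_\rho(u)-\gamma_\rho(b)=q(u-b)+\nu(u-b)$, with
$$q(v)=\frac1n\sum_k\mathbb 1_k\big\{\Lambda_k^+Jv\cdot\Lambda_k^-Jv+\rho|v|^2\big\},$$
$$\nu(v)=\frac1n\sum_k\mathbb 1_k\big\{\xi_k^+\cdot\Lambda_k^-Jv+\xi_k^-\cdot\Lambda_k^+Jv-2\rho(Y_k-b)\cdot v\big\}.$$

Suppose that $\chi_k$ takes values in a Hilbert space, is determined by the path up to time $(k+\ell)\Delta$, and is centred given the path up to time $k\Delta$. Terms whose indices differ by at least $\ell$ are orthogonal, so
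$$\mathbb E\Big|\sum_k\chi_k\Big|^2\le2\ell\sum_k\mathbb E|\chi_k|^2. \tag{15}$$
The same holds in reversed time. We shall also use that, for $v\in\mathcal S_m$,
$$\frac1n\sum_k\mathbb 1_k|Jv|^2\le C\mu\|v\|_{H^1}^2. \tag{16}$$

*Step 1: the linear term.* Let $\|\cdot\|_*$ be the norm of a linear form on $(\mathcal S_m,\|\cdot\|_{H^1})$. Set
$$B^2=\frac\mu n\sum_k\mathbb 1_k(1+|\Lambda_k^+|+|\Lambda_k^-|)^4.$$
By Lemma 1 and Proposition 4, $\mathbb EB^2\le C$.

Split $\xi_k^\pm$ into $\bar\xi$ and $\xi_k^\pm-\bar\xi$. By Proposition 4(d) and (16), the first part contributes at most $Ch^{\alpha-1}B$ to $\|\nu\|_*$. To the second part we apply (15), since $\Lambda_k^-$ depends on the past and $\Lambda_k^+$ on the future. By (4), (6) and Proposition 4(c), its contribution to $\mathbb E\|\nu\|_*^2$ is at most
$$C\,\frac{\ell N}n\Big(h^{2\alpha-2}+\frac1{\ell h^4}\Big)\le C\Big(\frac{h^{2\alpha-1}}T+\frac1{nh^5}\Big)\le C\delta_n.$$
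Given $X_{k\Delta}\in K$, the variable $Y_k-b$ has mean $O(\Delta)$ and variance $O(1/\Delta)$. By the second bound in (4), the last term of $\nu$ contributes at most $C\rho(1/T+\Delta^2)$. Since $\Delta^2\le1/n\le\delta_n$,
$$\mathbb E\|\nu\|_*^2\le C(\delta_n+\rho/T). \tag{17}$$

*Step 2: the quadratic term on one window.* Introduce the nonnegative forms
$$q_k(v)=\mathbb 1_k\big\{\omega_k^+\omega_k^-|\Lambda Jv|^2+\rho|v|^2\big\}.$$
Let $T_0$ be a large constant, $n_0=\lceil T_0/\Delta\rceil$ and $t=n_0\Delta$. We have $\ell\le n_0$. Consider the average of the $q_k$ over $n_0$ consecutive indices, and write
$$\omega_k^+\omega_k^--\bar\omega^2=\omega_k^-(\omega_k^+-\bar\omega)+\bar\omega(\omega_k^--\bar\omega).$$
Apply (15), forwards and backwards, for the Hilbert–Schmidt norm of forms on $\mathcal S_m$. By (4), replacing $\omega_k^+\omega_k^-$ by $\bar\omega^2$ changes the average by a form whose expected squared norm is at most $C\ell N^2/n_0\le C/t$.

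Next bound $\bar\omega^2$ from below by a constant $c>0$. The entries of $\Lambda$ are bounded in $\mathscr C^1(K)$. So $c|\Lambda Jv|^2+\rho|v|^2$ is a finite sum of functions of the type treated in Proposition 3. By (6), $N^2\sqrt\Delta\le Ch^{1/4}$. Finally, $\kappa_\rho(A)\ge\kappa$ gives
$$\int_K\big(c|\Lambda Jv|^2+\rho|v|^2\big)\pi\ge2c_1\|v\|_{H^1}^2$$
for a constant $c_1>0$ independent of $T_0$.

Call the window *bad* if the average of the $q_k(v)$ is smaller than $c_1\|v\|_{H^1}^2$ for some $v\in\mathcal S_m$. By Markov's inequality, this has probability at most $p_0=C(T_0^{-1/4}+h^{1/4})$.

*Step 3: many windows.* Let $Q=\lfloor n/(4n_0)\rfloor$. For $0\le j<Q$, let $\mathcal B_j$ be the event that the window $(4j+1)n_0\le k<(4j+2)n_0$ is bad. It depends only on the path over $[4jt,(4j+3)t]$.

The operator $\mathcal Tf(x)=\mathbb E_x(\mathbb 1_{\mathcal B_0}f(X_{3t}))$ is a contraction of $L^2(\pi)$, and $\|\mathcal T1\|_{L^2(\pi)}\le\sqrt{p_0}$. By (2), for $s\ge t$,
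$$\|\mathcal TP_s\|_{\rm op}\le\sqrt{p_0}+e^{-cT_0}\le1/8,$$
once $T_0$ and $n$ are large enough. We fix such a $T_0$. By the Markov property, any $j$ given events among the $\mathcal B_i$ occur together with probability at most $8^{-j}$. So at least half of them occur with probability at most $2^Q8^{-Q/2}\le Ce^{-cT}$. The $q_k$ are nonnegative. Outside this event we therefore have, with $c_2=c_1/32$,
$$\frac1n\sum_kq_k(v)\ge2c_2\|v\|_{H^1}^2\quad\text{for all }v\in\mathcal S_m.$$

By (16), $|q(v)-n^{-1}\sum_kq_k(v)|\le C\mu\zeta\|v\|_{H^1}^2$, where
$$\zeta=\max_k\mathbb 1_k\big|(\Lambda_k^+)^*\Lambda_k^--\omega_k^+\omega_k^-\Lambda^*\Lambda\big|.$$
By Proposition 4, $\|\zeta\|_p\le Cn^{1/p}h^{1/4}\le Ch^{1/8}$ for all large $p$. With Lemma 1, this shows that $\mathbb P(C\mu\zeta>c_2)$ is smaller than a constant times any given power of $h$. Hence the event
$$\Omega_n=\{q(v)\ge c_2\|v\|_{H^1}^2\text{ for all }v\in\mathcal S_m\}$$
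satisfies $\mathbb P(\Omega_n^c)\le C(e^{-cT}+\delta_n)$.

*Step 4: conclusion.* By (5), $\|b_m\|_{H^1}\le R_0$ for $n$ large. Let $v=\hat b_\rho-b_m$, and let $q(\cdot,\cdot)$ be the symmetric bilinear form associated with $q$. The inequality $\gamma_\rho(\hat b_\rho)\le\gamma_\rho(b_m)$, together with (5) and (16), gives
$$q(v)\le-2q(v,b_m-b)-\nu(v)\le\big(Ch^{\alpha-1}B+\|\nu\|_*\big)\|v\|_{H^1}.$$
On $\Omega_n$ we get $\|v\|_{H^1}\le C(h^{\alpha-1}B+\|\nu\|_*)$. The theorem follows from (5), (6) and (17). □

### 6.6 Proof of Theorem 2

As in Gobet *et al.* (2004), we first perturb the model without changing its invariant density. The following lemma is proved in the Appendix.

**Lemma 2.** *Let $(A,\pi)$ and $(A+H,\pi)$ belong to $\Theta(2L)$, and let $\Delta\le1$. The total variation distance between the two laws of $(X_0,\dots,X_{n\Delta})$ is at most $C\sqrt n\,\|H\|_{L^2(\pi)}$.*

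Let $\chi$ be a smooth cutoff, equal to $1$ near $K$ and supported in $[-1,2]^d$. For $\Psi\in C_c^\infty(0,1)$, set
$$H_\Psi(x)=\frac{2\chi(x)}{\pi_0(x)}\Big(\int_0^{x_1}\pi_0(t,x_2,\dots,x_d)\,\Psi'(t)\,dt\Big)\,e_1e_1^*.$$
If $b_0$ is the drift of $(A_0,\pi_0)$, the drift of $(A_0+H_\Psi,\pi_0)$ equals $b_0+\Psi'(x_1)e_1$ on $K$. It is therefore additive there. Moreover,
$$\|H_\Psi\|_{\mathscr C^{\alpha+1}}\le C\|\Psi\|_{\mathscr C^{\alpha+1}},\qquad \|H_\Psi\|_{L^2(\pi_0)}\le C\|\Psi\|,$$
the second bound coming from an integration by parts in $t$. The perturbed model lies in $\mathcal U$ if $\|\Psi\|_{\mathscr C^{\alpha+1}}$ is small.

*The term $\delta_n$.* We use Assouad's method (Tsybakov (2009), Section 2.7). Take $M=\lceil n^{1/(2\alpha+3)}\rceil$, a nonzero $\psi\in C_c^\infty(0,1)$ and a small $\epsilon>0$. For $\tau\in\{0,1\}^M$, let
$$\Psi_\tau(t)=\epsilon M^{-\alpha-1}\sum_{k=0}^{M-1}\tau_k\,\psi(Mt-k).$$
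Then $\|\Psi_\tau\|_{\mathscr C^{\alpha+1}}\le C\epsilon$. By Lemma 2, changing one $\tau_k$ changes the law of the data by at most $C\epsilon\sqrt n\,M^{-\alpha-3/2}\le1/2$ in total variation.

Given $\tilde b$, let $\hat\tau_k$ select the candidate for $\partial_1b_1$ closest to $\partial_1\tilde b_1$ in $L^2$ on the slab $k/M\le x_1\le(k+1)/M$. With $\mathsf D=\#\{k:\hat\tau_k\ne\tau_k\}$, we have
$$\|\tilde b-b\|_{H^1}^2\ge c\,\epsilon^2M^{1-2\alpha}\,\mathsf D.$$
For $\tau$ uniform, each $\hat\tau_k$ is wrong with probability at least $1/4$. Since $\mathsf D\le M$, we get $\mathbb P(\mathsf D\ge M/8)\ge1/8$. This proves the first assertion, and $\mathscr R\ge c\delta_n$.

*The term $e^{-CT}$.* Compare $(A_0,\pi_0)$ and $(A_0+H_\Psi,\pi_0)$ for one fixed small $\Psi\ne0$. They have the same initial law, and the same coefficients outside $[-1,2]^d$. So their laws coincide on the event that the path stays until time $T$ in a fixed ball disjoint from this cube.

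Let $f\ge0$ be smooth, supported in the ball and of norm one in $L^2(\pi_0)$. Let $P^\circ$ be the semigroup killed on leaving the ball. Jensen's inequality for the spectral measure gives $\langle f,P_T^\circ f\rangle_{L^2(\pi_0)}\ge e^{-CT}$. So the event has probability at least $ce^{-CT}$. The two drifts are at a fixed positive distance, hence $\mathscr R\ge ce^{-CT}$.

*The term $1/(1+T)$.* Let $u\in\mathcal N(A_0)$, $u\ne0$. By Proposition 1, $A_0^{-1}u=\nabla\varphi$ on $K$ for some $\varphi\in\mathscr C^{\alpha+2}$, which we extend with compact support. Let $\pi_s$ be the density proportional to $\pi_0e^{2s\varphi}$. The model $(A_0,\pi_s)$ has drift $b_0+sA_0\nabla\varphi$, which equals $b_0+su$ on $K$. Its Poincaré constant is at most $Le^{C|s|}$, so it lies in $\mathcal U$ for $s$ small.

By Girsanov's theorem, the Kullback–Leibler divergence between the laws of the continuous paths under $\pi_0$ and $\pi_s$ is at most $Cs^2(1+T)$. Take $s=\epsilon(1+T)^{-1/2}$ and apply Le Cam's two-point bound. □

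## References

[1] Alpert, B. (1993) A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.* **24**, 246–262.

[2] Bakry, D., Gentil, I., Ledoux, M. (2014) *Analysis and Geometry of Markov Diffusion Operators.* Springer.

[3] Barlow, M., Yor, M. (1982) Semi-martingale inequalities via the Garsia–Rodemich–Rumsey lemma, and applications to local times. *J. Funct. Anal.* **49**, 198–229.

[4] Comte, F., Genon-Catalot, V., Rozenholc, Y. (2007) Penalized nonparametric mean square estimation of the coefficients of diffusion processes. *Bernoulli* **13**, 514–543.

[5] Dalalyan, A., Reiß, M. (2007) Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case. *Probab. Theory Related Fields* **137**, 25–47.

[6] Elworthy, K. D., Li, X.-M. (1994) Formulae for the derivatives of heat semigroups. *J. Funct. Anal.* **125**, 252–286.

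[7] Giordano, M., Ray, K. (2022) Nonparametric Bayesian inference for reversible multidimensional diffusions. *Ann. Statist.* **50**, 2872–2898.

[8] Gobet, E. (2001) Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. *Bernoulli* **7**, 899–912.

[9] Gobet, E. (2002) LAN property for ergodic diffusions with discrete observations. *Ann. Inst. H. Poincaré Probab. Statist.* **38**, 711–737.

[10] Gobet, E., Hoffmann, M., Reiß, M. (2004) Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* **32**, 2223–2253.

[11] Hoffmann, M. (1999) Adaptive estimation in diffusion processes. *Stochastic Process. Appl.* **79**, 135–163.

[12] Hoffmann, M., Ray, K. (2022) Nonparametric Bayesian estimation in a multidimensional diffusion model with high frequency data. arXiv:2211.12267.

[13] Kent, J. (1978) Time-reversible diffusions. *Adv. in Appl. Probab.* **10**, 819–835.

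[14] Li, Z., Shiga, T., Yao, L. (1999) A reversibility problem for Fleming–Viot processes. *Electron. Commun. Probab.* **4**, 65–76.

[15] Lyons, T., Zheng, W. (1988) A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–271.

[16] Nickl, R., Ray, K. (2020) Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. *Ann. Statist.* **48**, 1383–1408.

[17] Nualart, D. (2006) *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.

[18] Oga, A., Koike, Y. (2024) Drift estimation for a multi-dimensional diffusion process using deep neural networks. *Stochastic Process. Appl.* **170**, 104240.

[19] Pisier, G., Xu, Q. (1997) Non-commutative martingale inequalities. *Comm. Math. Phys.* **189**, 667–698.

[20] Ronceray, P. (2026) And yet it moves – or does it? Spurious drifts at equilibrium. arXiv:2611.14089.

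[21] Schmisser, E. (2013) Penalized nonparametric drift estimation for a multidimensional diffusion process. *Statistics* **47**, 61–84.

[22] Stone, C. J. (1985) Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689–705.

[23] Tsybakov, A. (2009) *Introduction to Nonparametric Estimation.* Springer.

## A Additional proofs

### A.1 Proof of Lemma 1

Consider a continuous real semimartingale with martingale part $M$ and finite variation part $V$. By Barlow and Yor (1982), the supremum over all levels of its local time at time $t$ has $L^p$ norm at most $C\|\langle M\rangle_t^{1/2}+\int_0^t|dV|\,\|_p$. For $X^i$ and $t\ge1$, this is at most $Ct$. Since $a_{ii}\ge1/L$, the occupation formula gives $\|\lambda_t\|_p\le C$.

Suppose that the oscillation of $X$ on each sampling interval is at most $1/N$. Then $\mu\le3\lambda_T$. For every $p'$, the opposite event has probability at most $Cn(N^2\Delta)^{p'}$. By (6), this is smaller than a constant times any given power of $h$ if $p'$ is large. Since $\mu\le N$ always, the result follows. □

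### A.2 Proof of Lemma 2

We write a score as the conditional expectation of a stochastic weight, in the spirit of Gobet (2001). Let $P$ and $P'$ be the two semigroups. For $0\le s\le\Delta$, the kernel $Q_s=P_s'P_{\Delta-s}$ preserves $\pi$. Let $\mathbb E^s$ be the expectation for the stationary chain $(U_k)_{k\le n}$ with this kernel. The values $s=0$ and $s=\Delta$ give the two laws to be compared.

As an operator on $L^2(\pi)$, $Q_s$ is strongly continuous on $[0,\Delta]$ and differentiable in norm on $(0,\Delta)$. The two Dirichlet forms have the same domain, so
$$\langle f,\dot Q_sg\rangle_{L^2(\pi)}=-\frac12\int\nabla P_s'f\cdot H\,\nabla P_{\Delta-s}g\ \pi. \tag{18}$$
We use the Bismut formula (Elworthy and Li (1994)). For $t\le1$ and $g$ bounded and continuous, it gives $\nabla P_tg(z)=\mathbb E_z(g(X_t)\beta_t)$. The random vector $\beta_t$ does not depend on $g$, and $\mathbb E_z|\beta_t|^2\le C/t$.

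Draw $Z$ from $\pi$. Given $Z$, run the primed diffusion from $Z$ for a time $s$, with endpoint $U_0$ and weight $\beta'$. Independently, run the other diffusion from $Z$ for a time $\Delta-s$, with endpoint $U_1$ and weight $\beta$. By reversibility, $(U_0,U_1)$ is one step of the chain. Define
$$\varsigma_s(U_0,U_1)=-\tfrac12\,\mathbb E\big(\beta'\cdot H(Z)\beta\,\big|\,U_0,U_1\big).$$
Then (18) equals $\mathbb E^s(f(U_0)g(U_1)\varsigma_s(U_0,U_1))$. Taking $g=1$ shows that $\mathbb E^s(\varsigma_s\,|\,U_0)=0$. By conditional independence,
$$\mathbb E^s\varsigma_s^2\le\frac{C\|H\|_{L^2(\pi)}^2}{s(\Delta-s)}.$$

Let $F$ be a linear combination of products $\prod_kf_k(U_k)$ of bounded continuous functions. Leibniz's rule gives
$$\frac d{ds}\mathbb E^sF=\mathbb E^s\Big(F\sum_{k<n}\varsigma_s(U_k,U_{k+1})\Big).$$
The terms of the sum are martingale differences. Therefore
$$|\mathbb E^\Delta F-\mathbb E^0F|\le C\sup|F|\,\sqrt n\,\|H\|_{L^2(\pi)}\int_0^\Delta\frac{ds}{\sqrt{s(\Delta-s)}}.$$
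The last integral is finite and does not depend on $\Delta$. Such functions $F$ approximate uniformly every continuous function with compact support, which proves the lemma. □
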